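\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A Short Proof of the Concentration of Geodesics in Directed Bernoulli Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Houdr\'e and Xu proved that, if the shape function of directed Bernoulli
last passage percolation has curvature power $1\le\kappa<\infty$ at
$(1,1)$, then with high probability all the geodesics of the $n\times n$
grid stay within distance $O(n^{(2\kappa+2)/(2\kappa+3)}\sqrt{\ln n})$ of
the diagonal. A short proof is given, which needs neither block
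decompositions nor a rate of convergence for the mean passage time. Under
the same hypothesis, it yields a smaller failure probability at that width,
and confinement with high probability at width
$O(n^{1-1/(2\kappa)}(\ln n)^{1/(2\kappa)})$. Under the corresponding
curvature hypotheses, it also covers directed Bernoulli first passage
percolation and longest common subsequences of i.i.d.\ words.
\end{abstract}

\section{Introduction}

In planar first and last passage percolation, a geodesic of length $n$ is
predicted to wander a distance $n^{\xi}$ from the straight line, and its
passage time to fluctuate by $n^{\chi}$, with $\xi=2/3$ and $\chi=1/3$.
Outside the solvable models, upper bounds on $\xi$ in a prescribed direction
usually assume that the limit shape is curved there. The basic one,
$\xi\le3/4$, is due to Newman and Piza \cite{NP}; see \cite{C,AD} for the
relation between the two exponents, and \cite{ADH} for a survey. For longest
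common subsequences (LCSs) of random words, Houdr\'e and Matzinger \cite{HM}
localized the optimal alignments by cutting the grid into blocks and showing
that few blocks are skewed. Houdr\'e and Xu \cite{HX} made that method
quantitative for directed last passage percolation (DLPP) with Bernoulli
weights. When the curvature power $\kappa$ at $(1,1)$ is finite, they confine
the geodesics to a cylinder of width
$O(n^{(2\kappa+2)/(2\kappa+3)}\sqrt{\ln n})$.

The difficulty in such results is that the hypothesis concerns the limiting
shape function $g$, while superadditivity bounds the mean passage time
$\E T_n$ only from above by $ng(1,1)$. The usual remedy is a separate theorem
on the rate of convergence of $\E T_n/n$ \cite{A93,A94,R,LMT}. In \cite{HX}
it is obtained, following Rhee \cite{R}, by counting the partitions of a much
larger grid, proving a deviation bound for each, and returning from tails to
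means. The shortest route to the theorem of \cite{HX} that we can assemble
from earlier work replaces the skewed blocks by the vertex-by-vertex
comparison of \cite{NP}, but it still starts from such a rate.

The proof given here never estimates $\E T_n$. It starts from the inequality
\begin{equation}\label{eq:intro}
\E e^{\lambda T_n}\ge(n+1)^{-2}e^{\lambda ng(1,1)},\qquad\lambda\ge0,
\end{equation}
which takes a few lines and uses no concentration of measure. We then
multiply $\E e^{\lambda T_n}$ by the probability that a geodesic visits a
given vertex, and bound both factors by Hoeffding's martingale inequality.
The unknown mean cancels, and an explicit estimate, valid for every $n$,
remains. The only auxiliary parameter is $\lambda$.

The individual devices have precedents. Testing one vertex at a time comes
from \cite{NP}. The submultiplicative sums behind \eqref{eq:intro} are those
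used by Alexander \cite{A93} in first passage percolation and by Comets and
Vargas \cite[Section~3]{CV} for polymers; both papers combine them with
concentration. Reflecting a piece of a path is done for means in
\cite{LMT,HX}, and for large deviations of the midpoint in \cite{ABGS}.
Grouping the weights by antidiagonals is as in \cite{HX}. Our contribution is
the shortcut: the reflection is applied to exponential moments, and the
resulting bound \eqref{eq:intro} is used directly.

Here is the model. The vertices of $\mathbb{N}^2$,
$\mathbb{N}=\{0,1,2,\dots\}$, carry independent weights $w(v)$, equal to $1$
with probability $s\in(0,1)$ and to $0$ otherwise. A \emph{directed path} has
steps $\mathbf{e}_1=(1,0)$ and $\mathbf{e}_2=(0,1)$. For $U\le V$
coordinatewise, let
\[
T(U,V)=\max_{\pi}\sum_{v\in\pi\setminus\{U\}}w(v),
\]
where $\pi$ runs over the directed paths from $U$ to $V$. The maximizers are
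the \emph{geodesics}. For $V=(x,y)$, write $|V|=x+y$ and
$T(V)=T(x,y)=T((0,0),V)$, and let $T_n=T(n,n)$. Unless other endpoints are
named, geodesics go from $(0,0)$ to $(n,n)$. The quantity to be bounded is
\[
W_n=\max\{|y-x|:\ (x,y)\text{ lies on some geodesic}\}.
\]

Section~\ref{sec:prelim} recalls the curvature hypothesis and states the
theorem, and Section~\ref{sec:proof} proves it. First passage percolation and
LCSs are treated in Section~\ref{sec:remarks}.

\section{Preliminaries and Main Results}\label{sec:prelim}

Concatenating paths gives, for $U\le V$,
\begin{equation}\label{eq:super}
T(U)+T(U,V)\le T(V),
\end{equation}
with equality when $U$ lies on a geodesic from the origin to $V$. The two
terms on the left involve disjoint sets of weights, so they are independent.
Moreover, $T(U,V)$ has the law of $T(V-U)$, and $T(x,y)$ has the law of
$T(y,x)$.

In particular, $V\mapsto\E T(V)$ is superadditive. The standard consequences
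(see \cite{M}) are that the shape function
\[
g(x,y)=\lim_{k\to\infty}\frac{\E T(\lfloor kx\rfloor,\lfloor ky\rfloor)}{k},
\qquad x,y\ge0,
\]
exists, is symmetric, concave and homogeneous of degree one, and satisfies
$\E T(V)\le g(V)$ on $\mathbb{N}^2$. For $|q|\le1$, put
\[
g_\perp(q)=g(1-q,1+q),\qquad\Delta(q)=g_\perp(0)-g_\perp(q).
\]
The function $\Delta$ is even, convex and zero at the origin. Hence it is
non-negative, and non-decreasing on $[0,1]$. In this notation,
\cite[Definition~2.4]{HX} reads as follows at the point $(1,1)$.

\begin{defn}
If $g$ is differentiable at $(1,1)$, it has \emph{curvature power} $\kappa$
there when $\Delta(q)/|q|^\kappa$ stays between two positive constants for
all small $q\ne0$. If $g$ is not differentiable at $(1,1)$, then $\kappa=1$.
\end{defn}

We use only one consequence of $1\le\kappa<\infty$: for some $c>0$,
\begin{equation}\label{eq:curv}
\Delta(q)\ge c|q|^\kappa,\qquad|q|\le1.
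\end{equation}
In the differentiable case, this holds near $0$ and extends, with a smaller
$c$, by monotonicity. Otherwise, by homogeneity, $\Delta$ is not
differentiable at $0$. Its right derivative there is then positive, and by
convexity it can serve as $c$.

\begin{thm}\label{thm:main}
Assume that $g$ has curvature power $1\le\kappa<\infty$ at $(1,1)$, and let
$c$ be as in \eqref{eq:curv}. Then, for all $n\ge1$ and $r>0$,
\begin{equation}\label{eq:tail}
\PP(W_n\ge r)\le(n+1)^4
\exp\left(-\frac{c^2}{5}\,n\left(\frac rn\right)^{2\kappa}\right).
\end{equation}
In particular, for $n$ large enough,
\begin{equation}\label{eq:HX}
\PP\left(W_n\ge n^{\frac{2\kappa+2}{2\kappa+3}}\sqrt{\ln n}\right)
\le\exp\left(-n^{3/(2\kappa+3)}\right),
\end{equation}
and, with $A=(30/c^2)^{1/(2\kappa)}$,
\begin{equation}\label{eq:narrow}
\PP\left(W_n\ge An^{1-\frac1{2\kappa}}(\ln n)^{\frac1{2\kappa}}\right)
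\le\frac{16}{n^2}.
\end{equation}
\end{thm}

Inequality \eqref{eq:HX} contains the main result of Houdr\'e and Xu
\cite[Theorem~2.5]{HX}. The words ``exponentially close to $1$'' in their
statement are quantified at the end of their proof by the failure probability
\[
2\exp\left(-\left(1+\frac{2\kappa+2}{2\kappa+3}\ln n\right)
n^{1/(2\kappa+3)}\right),
\]
which exceeds the right side of \eqref{eq:HX} for large $n$.

\section{Proof of Main Results}\label{sec:proof}

We use Hoeffding's martingale inequality in its bounded differences form
(\cite{McD}, or the proof of \cite[Theorem~6.2]{BLM}). If $F$ is a function
of $N$ independent random vectors, and changing any one of them changes $F$
by at most $b$, then
\begin{equation}\label{eq:hoeffding}
\E e^{\lambda F}\le\exp\left(\lambda\E F+\frac{\lambda^2Nb^2}{8}\right),
\qquad\lambda\ge0.
\end{equation}

\subsection{Exponential Moments and Concentration}

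\begin{lem}\label{lem:moment}
For all $n\ge1$ and $\lambda\ge0$,
\[
e^{\lambda ng(1,1)}\le(n+1)^2\,\E e^{\lambda T_n}.
\]
\end{lem}

\begin{proof}
Let $Z_j=\sum_{|V|=j}\E e^{\lambda T(V)}$. If $|V|=i+j$, a geodesic from the
origin to $V$ visits some $U$ with $|U|=i$, and so
\[
e^{\lambda T(V)}\le\sum_{U\le V,\ |U|=i}e^{\lambda T(U)}e^{\lambda T(U,V)}.
\]
Taking expectations and summing over $V$ gives $Z_{i+j}\le Z_iZ_j$. By
Jensen's inequality,
\[
e^{\lambda\E T_{kn}}\le\E e^{\lambda T_{kn}}\le Z_{2kn}\le Z_n^{2k}.
\]
Take $k$th roots and let $k\to\infty$ to get $e^{\lambda ng(1,1)}\le Z_n^2$.

Now let $V=(x,y)$ with $x+y=n$. Since $(n,n)-V=(y,x)$, the variable
$T(V,(n,n))$ is an independent copy of $T(V)$, and \eqref{eq:super} gives
$(\E e^{\lambda T(V)})^2\le\E e^{\lambda T_n}$. As $Z_n$ has $n+1$ terms,
$Z_n^2\le(n+1)^2\,\E e^{\lambda T_n}$.
\end{proof}

The next estimate requires no assumption on the curvature.

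\begin{thm}\label{thm:vertex}
Let $n\ge1$, $V=(x,y)\in\{0,\dots,n\}^2$ and $q=(y-x)/n$. Then
\[
\PP(V\text{ lies on some geodesic})\le(n+1)^2e^{-n\Delta(q)^2/5}.
\]
\end{thm}

\begin{proof}
Call this probability $p$, and let $S=T(V)+T(V,(n,n))$ be the largest weight
of a directed path from $(0,0)$ to $(n,n)$ through $V$. Exchanging the
coordinates in the second term and using superadditivity,
\begin{equation}\label{eq:mean}
\E S=\E T(x,y)+\E T(n-y,n-x)\le\E T(n-nq,n+nq)\le ng_\perp(q).
\end{equation}

View $S$ and $T_n$ as functions of the $2n$ independent vectors
$(w(v))_{|v|=j}$, $1\le j\le2n$. A directed path collects one weight from
each vector. Changing one vector therefore changes $S$ and $T_n$ by at most
$1$, and $S-T_n$ by at most $2$. If $V$ lies on a geodesic, then $S=T_n$.
Hence, for $\lambda\ge0$, \eqref{eq:hoeffding} gives
\begin{align*}
p\,\E e^{\lambda T_n}
&\le\E e^{\lambda(S-T_n)}\;\E e^{\lambda T_n}\\
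&\le e^{\lambda(\E S-\E T_n)+\lambda^2n}\;e^{\lambda\E T_n+\lambda^2n/4}
=e^{\lambda\E S+5\lambda^2n/4}.
\end{align*}
By Lemma~\ref{lem:moment} and \eqref{eq:mean},
\[
p\le(n+1)^2\exp\left(-\lambda n\Delta(q)+\tfrac54\lambda^2n\right).
\]
Take $\lambda=2\Delta(q)/5$.
\end{proof}

\begin{rem}
The rate of convergence \cite[Proposition~3.2]{HX}, which is not used here,
is a by-product. Lemma~\ref{lem:moment} and \eqref{eq:hoeffding}, with
$\lambda^2=8\ln(n+1)/n$, give $ng(1,1)-\E T_n\le\sqrt{2n\ln(n+1)}$.
\end{rem}

\subsection{Proof of the Main Result}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
The grid has at most $(n+1)^2$ vertices with $|y-x|\ge r$. By
\eqref{eq:curv}, each has $\Delta((y-x)/n)\ge c(r/n)^\kappa$. Summing the
bound of Theorem~\ref{thm:vertex} over them proves \eqref{eq:tail}.

For the value of $r$ in \eqref{eq:HX}, we have
$n(r/n)^{2\kappa}=n^{3/(2\kappa+3)}(\ln n)^\kappa$, and \eqref{eq:HX} follows
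for large $n$. For the value of $r$ in \eqref{eq:narrow}, the right side of
\eqref{eq:tail} equals $(n+1)^4n^{-6}\le16/n^2$.
\end{proof}

\section{Concluding Remarks}\label{sec:remarks}

The two extensions stated in \cite[Section~4]{HX} follow as well. In directed
first passage site percolation, the minimal weight of a path from the origin
to $V$ equals $|V|$ minus the last passage time for the Bernoulli weights
$1-w$. The two problems have the same geodesics and the same function
$|g_\perp(q)-g_\perp(0)|$. This proves the following.

\begin{thm}
Theorem~\ref{thm:main} holds for directed Bernoulli first passage site
percolation, with $\Delta(q)=g_\perp(q)-g_\perp(0)$, whenever its shape
function has curvature power $1\le\kappa<\infty$ at $(1,1)$.
\end{thm}

For LCSs, let all the letters $X_1,X_2,\dots,Y_1,Y_2,\dots$ be i.i.d.\ in a
finite alphabet. Let $T((a,b),(x,y))$ be the length of an LCS of
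$X_{a+1}\cdots X_x$ and $Y_{b+1}\cdots Y_y$. Inequality \eqref{eq:super}, the
independence and symmetry properties listed after it, and hence the
properties of $g$, remain true. Let $W_n$ now be the largest $|y-x|$ such
that some optimal alignment of the two words of length $n$ matches $X_x$ with
$Y_y$.

\begin{thm}\label{thm:lcs}
If the LCS shape function has curvature power $1\le\kappa<\infty$ at $(1,1)$,
then the three bounds of Theorem~\ref{thm:main} hold with their right sides
multiplied by $3$.
\end{thm}

\begin{proof}
An alignment is a path with steps $\mathbf{e}_1$, $\mathbf{e}_2$ and
$\mathbf{e}_1+\mathbf{e}_2$, the diagonal steps being the matches. If it
jumps over the line $|U|=i$, replace that one step by $\mathbf{e}_1$ followed
by $\mathbf{e}_2$, at the cost of one match. This gives
$Z_{i+j}\le e^\lambda Z_iZ_j$, so Lemma~\ref{lem:moment} holds with an extra
factor $e^{2\lambda}$ on the right.

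In the proof of Theorem~\ref{thm:vertex}, take the $2n$ letters as the
independent variables. Each changes $S$ and $T_n$ by at most $1$, and $S=T_n$
if an optimal alignment matches $X_x$ with $Y_y$. Finally,
$\Delta\le g(1,1)\le1$, so that $\lambda\le2/5$ and $e^{2\lambda}<3$. The sum
over the vertices is unchanged.
\end{proof}

In all three models, a finite curvature power thus gives
$\xi\le(2\kappa-1)/(2\kappa)$. For $\kappa=2$ this is the exponent $3/4$ of
\cite{NP}, in place of the $6/7$ of \cite{HX}. For LCSs, Houdr\'e and Xu
arrive at the value $(2\kappa-1)/(2\kappa)$ from the conjectured scaling
relation with $\chi=1/2$. Theorem~\ref{thm:lcs} proves the upper bound in
that prediction. It gives no lower bound, and the finiteness of $\kappa$
remains a hypothesis here, as it is in \cite{HX}.

\end{document}
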